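\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cid}{C_{\mathrm{id}}}
\newcommand{\csim}{C_{\mathrm{id}}^{\mathrm{sim}}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Identification Capacity Theorem for the\\ Classical-Quantum Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Holger Boche and Stephen Diadamo states that, for a discrete memoryless channel with two classical senders and one quantum receiver, simultaneous identification and average-error transmission have the same capacity region. We give a short, self-contained proof that converts each kind of code directly into the other. We assume finite input alphabets, finite-dimensional outputs and vanishing error probabilities. In this setting the proof also covers channels with memory and identification codes that are not simultaneous.
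\end{abstract}

\section{Introduction}

The decoder of a transmission code has to name the message that was sent. The decoder of an identification (ID) code is given a candidate message and only has to accept or reject it. The senders do not know which candidate will be tested.

Rudolf Ahlswede and Gunter Dueck \cite{AD} found that randomized ID codes can have doubly exponential size, with the transmission capacity as the second exponent. Peter L\"ober \cite{Lo} carried this over to classical-quantum channels for simultaneous codes, in which one measurement answers the question for all candidates. Ahlswede and Andreas Winter \cite{AW} removed that restriction for a memoryless channel with one sender. For a memoryless channel with two classical senders and a quantum receiver (a CCQ channel), the equality of the simultaneous ID region and the transmission region is the main theorem of Boche and Diadamo \cite{BD}.

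Their achievability proof appends a short maximal-error code to an average-error code and applies a Chernoff bound. A sequel \cite{BD2} gives a shorter construction, which starts from stochastic codes of small maximal error, and takes its converse from \cite{BD}. That converse combines the Holevo bound, Winter's capacity formula \cite{Wi} and a lemma of Yossef Steinberg \cite{St}, which builds on the resolvability theory of Te Sun Han and Sergio Verd\'u \cite{HV}. This route is delicate even classically. Masahito Hayashi \cite{Ha} reported a gap in \cite{St}. Yasutada Oohama \cite{Oo} notes that it affects the multiple access converse there, and proves the classical equality under a condition of strong converse type. Shun Watanabe \cite{Wa} settled general classical channels with one sender by a minimax argument. We do not examine whether the gap touches the lemma used in \cite{BD}.

The proof below uses no entropy, resolvability, maximal-error code or capacity formula. After recalling the definitions in Sections 2 and 3, we give two conversions between codes. Neither changes the blocklength, so memory in the channel plays no role.

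For achievability we use the almost disjoint subsets of Ahlswede and Dueck, as do \cite{Lo,BD2}. The point to notice is that each subset fills a constant fraction of the codebook, so a small average error is already enough.

The converse is the main contribution. We sample a codebook from the input distributions of one random pair of ID messages. For any subset of one sender's codewords, we guess that sender's ID message from this subset alone. The guess is almost always wrong, and for that reason its test accepts the subset and rejects the remaining codewords. If every subset can be told from its complement, then the pretty good measurement \cite{HW} decodes the codebook. Several ingredients here are known. Sampling from the input distributions and counting the possible samples goes back to \cite{HV}. The bound on the pretty good measurement is due to Barnum and Knill \cite{BK}. Its use to answer many binary questions with one measurement appears in the work of Lin and de Wolf \cite{LW}, following K\"onig and Terhal \cite{KT}. The symmetry between a parameter and a sample from its posterior is standard in Bayesian inference. We know of no earlier use of these ideas to turn an ID code into a transmission code.

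\section{Review of Transmission Codes}

Throughout, $\X$ and $\Y$ are finite alphabets, $\Hi$ is a finite-dimensional Hilbert space, and $\mathcal{S}(\Hi)$ is its set of states. A \emph{test} is an operator $T$ with $0\le T\le\one$. Logarithms have base $2$, and $[K]\coloneqq\{1,\dots,K\}$. The definitions in this section and the next are those of \cite{BD}.

\begin{definition}[CCQ channel]
A CCQ channel $\W$ is a sequence of maps $W^k:\X^k\times\Y^k\to\mathcal{S}(\Hi^{\otimes k})$, $k\in\N$. It is the discrete memoryless (DM-CCQ) channel generated by $W:\X\times\Y\to\mathcal{S}(\Hi)$ if each $W^k$ is the $k$-fold tensor power of $W$.
\end{definition}

\begin{definition}[$(k,K,L)$-code]
A $(k,K,L)$-code consists of words $x_1,\dots,x_K\in\X^k$ and $y_1,\dots,y_L\in\Y^k$, not necessarily distinct, and a POVM $(D_{ij})_{i\in[K],j\in[L]}$ on $\Hi^{\otimes k}$. Its average error is
\[
\overline e\coloneqq\frac1{KL}\sum_{i,j}\Bigl(1-\tr\bigl(D_{ij}W^k(x_i,y_j)\bigr)\Bigr).
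\]
\end{definition}

\begin{definition}[Capacity region]
The region $C(\W)$ consists of the pairs $R_1,R_2\ge0$ such that, for all $\epsilon,\delta>0$ and all sufficiently large $k$, some $(k,K,L)$-code has
\[
\tfrac1k\log K\ge R_1-\delta,\qquad \tfrac1k\log L\ge R_2-\delta,\qquad \overline e\le\epsilon.
\]
\end{definition}

\begin{notation}
When a random message pair $(U,V)\in[K]\times[L]$ is sent with a code, $(\hat U,\hat V)$ denotes the outcome of the POVM on $W^k(x_U,y_V)$. If $(U,V)$ is uniform on $[K]\times[L]$, then $\overline e=\Pr\bigl((\hat U,\hat V)\ne(U,V)\bigr)$.
\end{notation}

\section{Identification Codes}

For distributions $P$ on $\X^k$ and $Q$ on $\Y^k$, put $W^k(P,Q)\coloneqq\sum_{x,y}P(x)Q(y)W^k(x,y)$.

\begin{definition}[$(k,M,N)$-ID-code]
A $(k,M,N)$-ID-code consists of distributions $P_1,\dots,P_M$ on $\X^k$, distributions $Q_1,\dots,Q_N$ on $\Y^k$, and tests $(I_{mn})_{m\in[M],n\in[N]}$ on $\Hi^{\otimes k}$. Its errors are
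\[
e_1\coloneqq\max_{m,n}\Bigl(1-\tr\bigl(I_{mn}W^k(P_m,Q_n)\bigr)\Bigr),\qquad
e_2\coloneqq\max_{(m,n)\ne(m',n')}\tr\bigl(I_{m'n'}W^k(P_m,Q_n)\bigr),
\]
where an empty maximum is $0$. The code is \emph{simultaneous} if there are a POVM $(E_{ij})_{i\in[K],j\in[L]}$ and sets $A_m\subseteq[K]$, $B_n\subseteq[L]$ such that $I_{mn}=\sum_{i\in A_m}\sum_{j\in B_n}E_{ij}$ for all $m,n$.
\end{definition}

\begin{definition}[ID capacity regions]
The region $\cid(\W)$ consists of the pairs $R_1,R_2\ge0$ such that, for all $\epsilon,\delta>0$ and all sufficiently large $k$, some $(k,M,N)$-ID-code has
\[
\tfrac1k\log\log M\ge R_1-\delta,\qquad \tfrac1k\log\log N\ge R_2-\delta,\qquad e_1,e_2\le\epsilon.
\]
Admitting only simultaneous codes defines the subset $\csim(\W)\subseteq\cid(\W)$.
\end{definition}

A sender with a single message has rate zero, that is, we read $\log\log1$ as $0$. Remark \ref{rem:convention} explains when this matters. The main theorem of \cite{BD} is the first equality below for DM-CCQ channels.

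\begin{theorem}\label{thm:main}
For every CCQ channel $\W$, memoryless or not,
\[
C(\W)=\csim(\W)=\cid(\W).
\]
\end{theorem}

\section{Proof of Achievability}

\begin{theorem}\label{thm:direct}
For every CCQ channel $\W$, we have $C(\W)\subseteq\csim(\W)$.
\end{theorem}

We begin with a version of the subset lemma of \cite{AD}, proved by Gilbert's greedy method \cite{Gi}.

\begin{lemma}[Large, almost disjoint subsets]\label{lem:sets}
Let $s,K\in\N$ and $q\coloneqq4^s$. There are sets $A_1,\dots,A_M\subseteq[K]$ with
\[
\log\log M\ge\log\frac K{2q},\qquad |A_m|\ge\frac K{2q},\qquad |A_m\cap A_{m'}|\le\frac{|A_m|}s\quad(m\ne m').
\]
\end{lemma}

\begin{proof}
If $K<q$, take $M=1$ and $A_1=[K]$. Otherwise let $t\coloneqq\lfloor K/q\rfloor\ge K/(2q)$, and fix $t$ disjoint blocks of size $q$ in $[K]$. Consider the $q^t$ sets that consist of one element from each block. Any one of them shares $t/s$ or more elements with at most
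\[
2^t\,q^{t-t/s}=2^{-t}q^t
\]
of them, since there are at most $2^t$ choices for the intersection and at most $q^{t-t/s}$ ways to complete it. Select sets one at a time, each time discarding all those that share $t/s$ or more elements with the selected set. This can be done $M=2^t$ times.
\end{proof}

\begin{lemma}[From transmission to identification]\label{lem:direct}
Let $s\in\N$ and $q\coloneqq4^s$. If $\W$ has a $(k,K,L)$-code with average error $\overline e$, then it has a simultaneous $(k,M,N)$-ID-code with
\[
\log\log M\ge\log\frac K{2q},\qquad\log\log N\ge\log\frac L{2q},\qquad e_1,e_2\le4q^2\,\overline e+\frac1s.
\]
\end{lemma}

\begin{proof}
Let $(x_i,y_j,D_{ij})$ be the code, and take $A_1,\dots,A_M\subseteq[K]$ and $B_1,\dots,B_N\subseteq[L]$ from Lemma \ref{lem:sets}. To send $(m,n)$, the senders choose $U\in A_m$ and $V\in B_n$ uniformly and independently, and transmit $x_U$ and $y_V$. This defines $P_m$ and $Q_n$. The tests $I_{mn}\coloneqq\sum_{i\in A_m}\sum_{j\in B_n}D_{ij}$ complete a simultaneous ID code, and
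\begin{equation}\label{eq:accept}
\tr\bigl(I_{m'n'}W^k(P_m,Q_n)\bigr)=\Pr\bigl((\hat U,\hat V)\in A_{m'}\times B_{n'}\bigr).
\end{equation}
The error probabilities of all $KL$ message pairs sum to $KL\,\overline e$, so
\[
\Pr\bigl((\hat U,\hat V)\ne(U,V)\bigr)\le\frac{KL\,\overline e}{|A_m||B_n|}\le4q^2\,\overline e.
\]
Hence \eqref{eq:accept} is within $4q^2\overline e$ of $\Pr\bigl((U,V)\in A_{m'}\times B_{n'}\bigr)$. This last probability is $1$ if $(m',n')=(m,n)$, and at most $1/s$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
Let $(R_1,R_2)\in C(\W)$ and $\epsilon,\delta>0$. Fix an integer $s\ge2/\epsilon$ and put $q=4^s$. For all large $k$ there is a code with rates at least $R_1-\delta/2$ and $R_2-\delta/2$ and with $\overline e\le\epsilon/(8q^2)$. Lemma \ref{lem:direct} turns it into a simultaneous ID code with $e_1,e_2\le\epsilon$. Each rate drops by at most $\frac1k\log(2q)$, which is below $\delta/2$ for large $k$.
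\end{proof}

\section{Proof of Converse}

Negative powers of a positive semidefinite operator are taken on its support. The first lemma says that, for two hypotheses, the pretty good measurement errs at most twice as often as any test. It is a case of the Barnum--Knill bound \cite{BK} (see also \cite{Ch}), and we include a proof.

\begin{lemma}[Pretty good measurement]\label{lem:pgm}
Let $\alpha,\beta\ge0$ be operators and $\sigma\coloneqq\alpha+\beta$. For every test $T$,
\[
\tr\bigl(\alpha\,\sigma^{-1/2}\beta\sigma^{-1/2}\bigr)\le\tr\bigl(\alpha(\one-T)\bigr)+\tr(\beta T).
\]
\end{lemma}

\begin{proof}
Compressing all operators to the support of $\sigma$ changes neither side, so assume that $\sigma$ is invertible. The operator $Z\coloneqq\sigma^{-1/4}\alpha\sigma^{-1/4}-\sigma^{1/4}T\sigma^{1/4}$ is Hermitian, so
\[
0\le\tr Z^2=\tr\bigl(\alpha\,\sigma^{-1/2}\alpha\sigma^{-1/2}\bigr)-2\tr(\alpha T)+\tr\bigl(T\sigma^{1/2}T\sigma^{1/2}\bigr).
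\]
Since $\alpha=\sigma-\beta$, the first term equals $\tr\alpha-\tr(\alpha\,\sigma^{-1/2}\beta\sigma^{-1/2})$. Since $0\le T\le\one$, the last term is at most $\tr(\sigma^{1/2}T\sigma^{1/2})=\tr(\alpha T)+\tr(\beta T)$. Rearranging gives the claim.
\end{proof}

\begin{lemma}[From identification to transmission]\label{lem:converse}
Suppose that $\W$ has a $(k,M,N)$-ID-code, simultaneous or not, with $e_1,e_2\le\lambda$. Let $K,L\in\N$ satisfy
\begin{equation}\label{eq:sizes}
\bigl(K=1\ \text{ or }\ |\X|^{kK}\le\lambda M\bigr)\qquad\text{and}\qquad\bigl(L=1\ \text{ or }\ |\Y|^{kL}\le\lambda N\bigr).
\end{equation}
Then $\W$ has a $(k,K,L)$-code with $\overline e\le16\lambda$.
\end{lemma}

\begin{proof}
\emph{The code.} Let $(P_m,Q_n,I_{mn})$ be the ID code. Draw $(\mu,\nu)$ uniformly from $[M]\times[N]$. Given $(\mu,\nu)$, draw codewords $X_1,\dots,X_K$ from $P_\mu$ and $Y_1,\dots,Y_L$ from $Q_\nu$, all independently. Decode with the pretty good measurement,
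\[
\sigma_{ij}\coloneqq\frac{W^k(X_i,Y_j)}{KL},\qquad\sigma\coloneqq\sum_{i,j}\sigma_{ij},\qquad D_{ij}\coloneqq\sigma^{-1/2}\sigma_{ij}\sigma^{-1/2}.
\]
Adding the projector onto $\ker\sigma$ to $D_{11}$ makes this a POVM and changes no outcome probability.

Send a uniform pair $(U,V)\in[K]\times[L]$ that is independent of these choices. We show that $\Pr(\hat U\ne U)\le8\lambda$, where the probability includes the choice of the code. Exchanging the senders gives $\Pr(\hat V\ne V)\le8\lambda$ for the same random code. Then $\E\,\overline e\le16\lambda$, and some realization proves the lemma. If $K=1$ then $\hat U=U$, so assume that $|\X|^{kK}\le\lambda M$.

\medskip\noindent
\emph{A test for each subset.} Fix $S\subseteq[K]$ and write $X_S\coloneqq(X_i)_{i\in S}$. The pair $(\mu,X_S)$ has the distribution $p(m,x_S)=\frac1M\prod_{i\in S}P_m(x_i)$. Using fresh randomness, draw a guess $\mu'$ from the posterior $p(\,\cdot\mid X_S)$. The joint distribution of $\mu,\mu',\nu$ and the codewords is then
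\begin{equation}\label{eq:joint}
p(x_S)\,p(m\mid x_S)\,p(m'\mid x_S)\cdot\prod_{i\notin S}P_m(x_i)\cdot\frac1N\prod_{j}Q_n(y_j),
\end{equation}
where $x_S$ ranges over the at most $|\X|^{kK}$ values with $p(x_S)>0$. Because $p(m,x_S)\le1/M$, the guess is rarely right:
\[
\Pr(\mu'=\mu)=\sum_{x_S}\sum_m p(m,x_S)\,p(m\mid x_S)\le\frac{|\X|^{kK}}M\le\lambda.
\]

Consider the random test $T\coloneqq I_{\mu'\nu}$, and let $j\in[L]$. Once the $x_i$ with $i\notin S$ are summed out, \eqref{eq:joint} is symmetric in $m$ and $m'$. Therefore
\begin{equation}\label{eq:inside}
\E\tr\bigl(T\,W^k(X_i,Y_j)\bigr)=\E\tr\bigl(I_{\mu\nu}W^k(X_i,Y_j)\bigr)\ge1-e_1\ge1-\lambda\qquad(i\in S).
\end{equation}
For $i\notin S$, \eqref{eq:joint} shows that $(X_i,Y_j)$ has the distribution $P_\mu\times Q_\nu$ given $(\mu,\mu',\nu)$. Therefore
\begin{equation}\label{eq:outside}
\E\tr\bigl(T\,W^k(X_i,Y_j)\bigr)=\E\tr\bigl(I_{\mu'\nu}W^k(P_\mu,Q_\nu)\bigr)\le e_2+\Pr(\mu'=\mu)\le2\lambda\qquad(i\notin S).
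\end{equation}

\medskip\noindent
\emph{The decoding error.} Put $\alpha\coloneqq\sum_{i\in S}\sum_j\sigma_{ij}$ and $\beta\coloneqq\sum_{i\notin S}\sum_j\sigma_{ij}$, so that $\alpha+\beta=\sigma$. Given the codewords, the event $\{U\in S,\ \hat U\notin S\}$ has probability $\tr(\alpha\,\sigma^{-1/2}\beta\sigma^{-1/2})$. Apply Lemma \ref{lem:pgm} to each realization of $(\alpha,\beta,T)$ and take expectations. By \eqref{eq:inside} and \eqref{eq:outside},
\begin{equation}\label{eq:cut}
\Pr(U\in S,\ \hat U\notin S)\le\E\tr\bigl(\alpha(\one-T)\bigr)+\E\tr(\beta T)\le\frac{|S|}K\,\lambda+\frac{K-|S|}K\,2\lambda\le2\lambda.
\end{equation}
This holds for every $S$, and the distribution of $(U,\hat U)$ does not depend on $S$. For distinct $i,i'\in[K]$, exactly a quarter of all subsets of $[K]$ contain $i$ but not $i'$. Averaging \eqref{eq:cut} over $S$ thus gives $\frac14\Pr(\hat U\ne U)\le2\lambda$, as required.
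\end{proof}

\begin{theorem}\label{thm:converse}
For every CCQ channel $\W$, we have $\cid(\W)\subseteq C(\W)$.
\end{theorem}

\begin{proof}
Let $(R_1,R_2)\in\cid(\W)$ and $\epsilon,\delta>0$, and put $\lambda\coloneqq\epsilon/16$. For all large $k$ there is a $(k,M,N)$-ID-code with $e_1,e_2\le\lambda$ and rates at least $R_1-\delta/2$ and $R_2-\delta/2$. Set
\[
K\coloneqq\bigl\lceil2^{k(R_1-\delta)}\bigr\rceil,\qquad L\coloneqq\bigl\lceil2^{k(R_2-\delta)}\bigr\rceil.
\]
If $R_1\le\delta$, then $K=1$. Otherwise $K\le2\cdot2^{k(R_1-\delta)}$ and $\log M\ge2^{k(R_1-\delta/2)}$, so
\[
\log\frac M{|\X|^{kK}}\ge2^{k(R_1-\delta)}\bigl(2^{k\delta/2}-2k\log|\X|\bigr)\longrightarrow\infty\qquad(k\to\infty).
\]
The same reasoning applies to $L$ and $N$. Hence \eqref{eq:sizes} holds for all large $k$, and Lemma \ref{lem:converse} gives a $(k,K,L)$-code with $\overline e\le\epsilon$ and rates at least $R_1-\delta$ and $R_2-\delta$.
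\end{proof}

\section{Equality of the Capacity Regions}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:direct}, the definition of $\csim$ and Theorem \ref{thm:converse} give, in this order,
\[
C(\W)\subseteq\csim(\W)\subseteq\cid(\W)\subseteq C(\W).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:convention}
For a DM-CCQ channel generated by $W$, the convention $\log\log1=0$ matters only if $W$ ignores one of its inputs. In that case $e_1+e_2<1$ forces the ignored sender to have a single message, so the statement in \cite{BD} needs the convention too.

If $W$ depends on both inputs, each sender can transmit at a positive rate while the other repeats a suitable letter. By time sharing, every point of $C(\W)$ is then a limit of points of $C(\W)$ with $R_1,R_2>0$. For such points and small $\delta$, the codes of Section 4 have $M,N\ge2$ for large $k$. The slack $\delta$ in their definition makes the ID regions closed. So for these channels Theorem \ref{thm:main} remains true if $M,N\ge2$ is required.
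\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AD} R. Ahlswede and G. Dueck, Identification via channels, \emph{IEEE Trans. Inf. Theory} 35 (1989), 15--29.

\bibitem{AW} R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, \emph{IEEE Trans. Inf. Theory} 48 (2002), 569--579.

\bibitem{BK} H. Barnum and E. Knill, Reversing quantum dynamics with near-optimal quantum and classical fidelity, \emph{J. Math. Phys.} 43 (2002), 2097--2106.

\bibitem{BD} H. Boche and S. Diadamo, The simultaneous identification capacity of the classical-quantum multiple access channel, arXiv:1812.03305 (2018).

\bibitem{BD2} H. Boche and S. Diadamo, The simultaneous identification capacity of the classical-quantum multiple access channel with stochastic encoders for transmission, arXiv:1903.03395 (2019).

\bibitem{Ch} H.-C. Cheng, Simple and tighter derivation of achievability for classical communication over quantum channels, \emph{PRX Quantum} 4 (2023), 040330.

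\bibitem{Gi} E. N. Gilbert, A comparison of signalling alphabets, \emph{Bell Syst. Tech. J.} 31 (1952), 504--522.

\bibitem{HV} T. S. Han and S. Verd\'u, Approximation theory of output statistics, \emph{IEEE Trans. Inf. Theory} 39 (1993), 752--772.

\bibitem{HW} P. Hausladen and W. K. Wootters, A `pretty good' measurement for distinguishing quantum states, \emph{J. Mod. Opt.} 41 (1994), 2385--2390.

\bibitem{Ha} M. Hayashi, General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel, \emph{IEEE Trans. Inf. Theory} 52 (2006), 1562--1575.

\bibitem{KT} R. K\"onig and B. M. Terhal, The bounded-storage model in the presence of a quantum adversary, \emph{IEEE Trans. Inf. Theory} 54 (2008), 749--762.

\bibitem{LW} H.-H. Lin and R. de Wolf, Getting almost all the bits from a quantum random access code, arXiv:2506.01903 (2025).

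\bibitem{Lo} P. L\"ober, \emph{Quantum Channels and Simultaneous ID Coding}, PhD thesis, Universit\"at Bielefeld, 1999.

\bibitem{Oo} Y. Oohama, Outer bound of the capacity region for identification via multiple access channels, arXiv:1301.7046 (2013).

\bibitem{St} Y. Steinberg, New converses in the theory of identification via channels, \emph{IEEE Trans. Inf. Theory} 44 (1998), 984--998.

\bibitem{Wa} S. Watanabe, Minimax converse for identification via channels, arXiv:2011.14741 (2020).

\bibitem{Wi} A. Winter, The capacity of the quantum multiple-access channel, \emph{IEEE Trans. Inf. Theory} 47 (2001), 3059--3065.

\end{thebibliography}

\end{document}
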